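\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Liu--Goldsmith Bound and Capacity Region for a Class of Z-interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Goldsmith bounded the capacity region of Z-interference channels in which the output entropy at the receiver that suffers interference does not depend on the word sent by its own transmitter. We give a short proof of their bound. For finite alphabets, it removes one channel use at a time and bounds the entropy lost at each step by a single-letter function. The only auxiliary variable taken from the code is the past output of the interference-free receiver, and the hypothesis is needed only for one channel use. A variant covers the Gaussian channel. For finite-alphabet channels that also satisfy Liu and Goldsmith's maximum output entropy condition, we recover their capacity region without the Han/Kobayashi theorem, and show that it is the convex hull of rectangles, one for each input distribution of the interferer.
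\end{abstract}

\section{Introduction}

In an interference channel \cite{Shannon}, two senders share a medium and each addresses its own receiver. Simple capacity formulas are available for particular families, among them additive degraded channels \cite{Benzel}, certain deterministic channels \cite{ElGamalCosta}, channels with strong interference \cite{CostaElGamal}, and the classes in \cite{GNZ}. The standard achievable region is that of Han and Kobayashi \cite{HK,CMGE}. It can be strictly smaller than the capacity region even for a Z-interference channel, where only one receiver is disturbed \cite{NXY}.

Liu and Goldsmith \cite{LG} found a class of Z-interference channels for which that region is optimal. Their main theorem is an upper bound that holds under an entropy invariance condition, and it is tight under a second condition on the maximum output entropy. Their proof introduces a fictitious output sequence and compares it with the output of the interference-free receiver through an identity of K\"orner and Marton \cite{KM}. The auxiliary variable combines the past of one sequence with the future of the other. The capacity result was extended to receivers with side information in \cite{LGGP}, and a conditional form of the same identity was used for general interference channels in \cite{Farsani}.

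In this paper, we first prove the upper bound of \cite{LG}, under the same invariance condition, by the kind of argument used for degraded channels \cite{Gallager,WW}. Both rates are bounded by functions of the posterior distribution of the interferer's next symbol, given the past output at its own receiver. A short induction takes the place of degradedness. We work with finite alphabets and treat the Gaussian channel separately.

We then add the second condition and obtain the capacity region of \cite{LG}. Achievability follows from point-to-point coding and three entropy estimates. The argument also describes the region as a convex hull of rectangles.

Section \ref{model} gives the model and the two conditions. The upper bound is in Section \ref{upper}, the achievable rates in Section \ref{lower}, and the capacity region in Section \ref{capacity}. Section \ref{comparison} compares the proof with earlier ones and credits the ideas it borrows. Section \ref{conclusions} concludes, and the remaining details are in the Appendix, Section \ref{appendix}.

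\section{System Model} \label{model}

The channel is memoryless, with transition probabilities $V_1(y_1|x_1)$ and $V_2(y_2|x_1,x_2)$. Its alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y_1,\mathcal Y_2$ are finite, except in Section \ref{gauss}. For $k=1,2$, Transmitter $k$ encodes a uniform message of rate $R_k$ as $X_k^n=(X_{k1},\dots,X_{kn})$, and Receiver $k$ estimates it from $Y_k^n$. The messages are independent. We call $(R_1,R_2)$ achievable if both average error probabilities can be driven to zero as $n\to\infty$. The closure of the set of such pairs is the capacity region.

The two conditions of \cite{LG} are as follows, where $\tau=\max_{p(x_1)p(x_2)}H(Y_2)$.

\medskip\noindent
{\bf Condition 1}: For every $n$ and every distribution of $X_1^n$, the entropy of $Y_2^n$ is the same whichever fixed word $x_2^n$ is sent.

\medskip\noindent
{\bf Condition 2}: Some $p^*(x_2)$ gives $H(Y_2)=\tau$ under every input distribution of the form $p(x_1)p^*(x_2)$.

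\medskip
Both hold, for example, when $Y_2$ is the modular sum of $X_2$ and a noisy observation of $X_1$.

Fix any $\bar x_2\in\mathcal X_2$, and let $T$ denote the output of the channel $V_2(t|x_1,\bar x_2)$ with input $X_1$. We use Condition 1 only for $n=1$. Applied to each conditional distribution $p(x_1|w)$, it shows that for every Markov chain $W\to X_1\to T$,
\begin{align}
H(T|W)\ \text{ does not depend on the choice of } \bar x_2. \label{inv}
\end{align}

Although it is not needed below, the case $n=1$ implies all of Condition 1, contrary to a remark in \cite[Section 2]{LG}. Change $x_2^n$ in position $i$ only, and let $W=(Y_{2j})_{j\ne i}$. The distribution of $(W,X_{1i})$ is unchanged, so by (\ref{inv}) the sum $H(W)+H(Y_{2i}|W)$ is unchanged. Any two words are connected by such changes.

\section{Capacity Region Upper Bound} \label{upper}

For a distribution $\pi$ of $X_1$, define
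\begin{align}
c(\pi)=I(X_1;Y_1),\qquad
g(\pi)=\min_{p(w|x_1)}\ \big[H(T|W)+I(W;Y_1)\big], \label{defg}
\end{align}
where $W$ is finite-valued and $W\to X_1\to(Y_1,T)$. The minimum is attained (Section \ref{compact}). For a random word $X_1^n$, let $\pi_i$ be the conditional distribution of $X_{1i}$ given $Y_1^{i-1}$. It is random, being a function of $Y_1^{i-1}$.

\begin{lemma} \label{key}
Suppose that Condition 1 holds for one channel use. Then for every $n$, every distribution of $X_1^n$ and every fixed word $x_2^n$,
\begin{align}
H(Y_2^n|X_2^n=x_2^n)\ \ge\ \sum_{i=1}^n \E\, g(\pi_i).
\end{align}
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Keep $x_2^n$ fixed and let $W=(Y_{22},\dots,Y_{2n})$. Since $H(W)=I(W;Y_{11})+H(W|Y_{11})$,
\begin{align}
H(Y_2^n)=\big[H(Y_{21}|W)+I(W;Y_{11})\big]+H(W|Y_{11}). \label{step}
\end{align}
The channel is memoryless, so $W\to X_{11}\to(Y_{11},Y_{21})$. By (\ref{inv}) and (\ref{defg}), the bracket is at least $g(\pi_1)$. Given $Y_{11}=y$, positions $2,\dots,n$ are $n-1$ uses of the same channel, with input distribution $p(x_{12},\dots,x_{1n}|y)$ and posteriors $\pi_2,\dots,\pi_n$. The induction hypothesis, averaged over $y$, gives $H(W|Y_{11})\ge\sum_{i=2}^n\E\,g(\pi_i)$.
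\end{proof}

We can now state the main theorem of \cite{LG}.

\begin{theorem}[{\cite[Theorem 1]{LG}}] \label{main}
Let a Z-interference channel with finite alphabets satisfy Condition 1 for one channel use. For every $(R_1,R_2)$ in its capacity region there are a number $\gamma$ and a distribution
\begin{align}
p(q)p(x_1,u|q)p(x_2|q)V_1(y_1|x_1)V_2(t|x_1,\bar x_2)V_2(y_2|x_1,x_2), \label{law}
\end{align}
with $|\mathcal U|\le|\mathcal X_1|+1$ and $|\mathcal Q|\le4$, such that
\begin{align}
R_1&\le H(Y_1|U,Q)+\gamma-H(Y_1|X_1), \label{u1}\\
R_2&\le H(Y_2|Q)-H(T|U,Q)-\gamma, \label{u2}\\
0\le\gamma&\le\min\big(I(U;Y_1|Q),\,I(U;T|Q)\big). \label{u3}
\end{align}
\end{theorem}

The proof rests on two inequalities. Take a sequence of codes that achieves $(R_1,R_2)$. By Fano's inequality, for some $\delta_n\to0$,
\begin{align}
n(R_1-\delta_n)&\le I(X_1^n;Y_1^n)=\sum_{i=1}^n I(X_{1i};Y_{1i}|Y_1^{i-1})=\sum_{i=1}^n\E\,c(\pi_i), \label{f1}\\
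n(R_2-\delta_n)&\le H(Y_2^n)-H(Y_2^n|X_2^n)\le\sum_{i=1}^n\big[H(Y_{2i})-\E\,g(\pi_i)\big]. \label{f2}
\end{align}
Here (\ref{f1}) uses the chain rule and memorylessness. In (\ref{f2}) we averaged Lemma \ref{key} over $X_2^n$, which is independent of $(X_1^n,Y_1^n)$. Divided by $n$, these are (\ref{u1}) and (\ref{u2}) in different notation. Section \ref{mainproof} names $Q$, $U$ and $\gamma$ and completes the proof.

By (\ref{inv}), every distribution of the form (\ref{law}) satisfies
\begin{align}
H(T|U,Q)=H(Y_2|X_2,U,Q),\qquad H(T|Q)=H(Y_2|X_2,Q). \label{noT}
\end{align}
Substituting (\ref{noT}) gives the form of the bound in \cite[Theorem 3]{LG}, and eliminating $\gamma$ then gives \cite[Theorem 4]{LG}.

\section{Achievable Rates} \label{lower}

We use two standard consequences of point-to-point random coding.
\begin{enumerate}
\item[(a)] For a finite memoryless channel $p(y|u)$, a distribution $p(u)$ and $0\le\gamma\le I(U;Y)$, there are codes whose rates tend to $\gamma$, whose error probabilities tend to zero, and whose codewords have a common type that tends to $p(u)$ \cite[Chapter 10]{CK}.
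\item[(b)] For every $n$ and all independent $X_1^n$ and $X_2^n$, the capacity region contains $\frac1n\big(I(X_1^n;Y_1^n),I(X_2^n;Y_2^n)\big)$. This amounts to treating interference as noise, with blocks of length $n$ as letters \cite{Ahlswede}, \cite[Chapter 6]{EK}.
\end{enumerate}

\begin{theorem} \label{ach}
Let a Z-interference channel with finite alphabets satisfy Condition 2. Take $(U,X_1,X_2)\sim p(u,x_1)p^*(x_2)$ with $U$ finite-valued, and let $0\le\gamma\le I(U;Y_1)$. Then the capacity region contains every nonnegative pair with
\begin{align}
R_1\le I(X_1;Y_1|U)+\gamma,\qquad R_2\le\tau-H(Y_2|X_2,U)-\gamma.
\end{align}
\end{theorem}

\begin{proof}
Take the codes in (a) for the channel $p(y_1|u)$, with uniform message $M$. Obtain $X_1^n$ by passing the codeword of $M$ through the memoryless channel $p(x_1|u)$. Independently, let $X_2^n$ be i.i.d.\ with distribution $p^*$. Then
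\begin{align}
I(X_1^n;Y_1^n)&=I(M;Y_1^n)+I(X_1^n;Y_1^n|M)=n\gamma+nI(X_1;Y_1|U)+o(n), \label{a1}\\
H(Y_2^n|X_2^n)&\le H(M)+H(Y_2^n|X_2^n,M)=n\gamma+nH(Y_2|X_2,U)+o(n), \label{a2}\\
H(Y_2^n)&\ge H(Y_2^n|X_1^n)=n\tau. \label{a3}
\end{align}
In (\ref{a1}) and (\ref{a2}) we used that the $n$ positions are independent given $M$, and in (\ref{a1}) also Fano's inequality. For (\ref{a3}), the $Y_{2i}$ are independent given $X_1^n=x_1^n$, and each has entropy $\tau$ by Condition 2 applied to a point mass. Now apply (b) and let $n\to\infty$.
\end{proof}

\section{Capacity Region under Both Conditions} \label{capacity}

\begin{theorem} \label{cap}
Let a Z-interference channel with finite alphabets satisfy Condition 1 for one channel use, and Condition 2. Its capacity region consists of the nonnegative pairs with
\begin{align}
R_1&\le I(X_1;Y_1|U)+\min\big(I(U;Y_1),\,I(U;Y_2|X_2)\big), \label{c1}\\
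R_2&\le\tau-H(Y_2|X_2,U), \label{c2}\\
R_1+R_2&\le I(X_1;Y_1|U)+\tau-H(Y_2|X_2,U) \label{c3}
\end{align}
for some $p(u,x_1)p^*(x_2)$ with $|\mathcal U|\le|\mathcal X_1|+1$. It also equals the convex hull of
\begin{align}
\bigcup_{\pi}\ [0,c(\pi)]\times[0,\tau-g(\pi)]. \label{rect}
\end{align}
\end{theorem}

The first description is the one in \cite[Section 6]{LG}. As noted there, it is the Han/Kobayashi region with $p(x_2)=p^*(x_2)$ and no time sharing, so that region is optimal for these channels.

\begin{proof}
In Theorem \ref{main}, bound $H(Y_2|Q)$ by $\tau$ and rename $(U,Q)$ as $U$, which can only raise the upper limits on $\gamma$. No term now involves $X_2$, so we may take it to be independent with distribution $p^*$ and apply (\ref{noT}). Then (\ref{c1}) and (\ref{c2}) follow from the upper and lower limits on $\gamma$, and (\ref{c3}) is the sum of the two rate bounds. The alphabet of $U$ is reduced as in Section \ref{compact}. Conversely, a pair satisfying (\ref{c1})--(\ref{c3}) is covered by Theorem \ref{ach} with $\gamma=\max(0,R_1-I(X_1;Y_1|U))$.

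For the second description, note that $g(\pi)\le H(T)\le\tau$, and that the hull is compact because $c$ and $g$ are continuous (Section \ref{compact}). By (\ref{f1}), (\ref{f2}) and $H(Y_{2i})\le\tau$, it contains the capacity region. Conversely, Theorem \ref{ach} gives the rectangle of $\pi$ when $U$ is a minimizer in (\ref{defg}) and $\gamma=I(U;Y_1)$. Time sharing gives the hull.
\end{proof}

Thus $g(\pi)$ has a coding interpretation. In a superposition code, $I(W;Y_1)$ is the highest rate at which Receiver 1 can decode the cloud centers, and $H(T|W)$ is the entropy that a single cloud produces at Receiver 2. If $T$ is degraded with respect to $Y_1$, then $I(W;Y_1)\ge I(W;T)$, so a constant $W$ is optimal. In that case (\ref{rect}) is achieved by treating interference as noise, as in \cite{Benzel}.

\section{Comparison with Earlier Proofs} \label{comparison}

The converse in \cite{LG} has four stages. It constructs a sequence $T^n$ and invokes Condition 1 at length $n$. It expands $H(T^n)-H(Y_1^n)$ with the auxiliary variables $(Y_1^{i-1},T_{i+1},\dots,T_n)$. It verifies the joint distribution of these variables. Finally, it deduces the existence of $\gamma$ from three more entropy bounds.

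Here Lemma \ref{key} replaces the first two stages. Only $Y_1^{i-1}$ is inherited from the code, and the rest of $U$ solves a one-letter minimization. The factorization (\ref{law}) therefore holds by construction, and $\gamma$ is an explicit mutual information whose limits can be read off. The same minimizer specifies an optimal code under Condition 2, so neither the Han/Kobayashi theorem nor Fourier--Motzkin elimination is needed.

Several ideas are borrowed. Identity (\ref{step}) is one step of the computation behind the K\"orner--Marton identity \cite{KM}, whose telescoping nature was pointed out by Kramer \cite{Kramer}. Iterating it without minimizing gives back the auxiliary variables of \cite{LG}. The simplification comes from minimizing at each step, which removes the future outputs as soon as they appear. Conditioning on the past output of one receiver goes back to Gallager \cite{Gallager}. Working with functions of the input distribution in place of auxiliary variables follows Witsenhausen and Wyner \cite{WW} and Nair \cite{Nair}. The difference $H(T)-g(\pi)=\max_W[I(W;T)-I(W;Y_1)]$ is the secrecy rate expression of Csisz\'ar and K\"orner \cite{CK78}. The rates in Theorem \ref{ach} are those of superposition coding \cite{HK}, reached here through the multi-letter region of \cite{Ahlswede}.

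\section{Conclusions} \label{conclusions}

For finite-alphabet Z-interference channels that satisfy Condition 1, the Liu--Goldsmith upper bound follows from Fano's inequality and an induction on the block length. The condition has to be checked for only one channel use. When Condition 2 also holds, the two functions $c$ and $g$ in the converse determine the whole capacity region.

\section{Appendix} \label{appendix}

\subsection{Proof of Theorem \ref{main}} \label{mainproof}

We continue from (\ref{f1}) and (\ref{f2}). Let $Q$ be uniform on $\{1,\dots,n\}$. Given $Q=i$, let $(S,X_1,X_2)$ be distributed as $(Y_1^{i-1},X_{1i},X_{2i})$, so that $X_2$ is independent of $(S,X_1)$. Given $(Q,S)=(i,s)$, draw $W$ from $X_1$ through a channel that attains the minimum in (\ref{defg}) for $\pi=p(x_1|i,s)$. Generate $Y_1$, $T$ and $Y_2$ from the inputs, and set
\begin{align}
U=(S,W),\qquad \gamma=I(W;Y_1|S,Q).
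\end{align}
The joint distribution has the form (\ref{law}). Moreover $\frac1n\sum_iH(Y_{2i})=H(Y_2|Q)$, and
\begin{align}
\frac1n\sum_{i=1}^n\E\,c(\pi_i)&=H(Y_1|S,Q)-H(Y_1|X_1)=H(Y_1|U,Q)+\gamma-H(Y_1|X_1),\\
\frac1n\sum_{i=1}^n\E\,g(\pi_i)&=H(T|U,Q)+\gamma. \label{avg}
\end{align}
The chain rule gives $0\le\gamma\le I(U;Y_1|Q)$. Since a constant $W$ is allowed in (\ref{defg}), the quantity (\ref{avg}) is at most $H(T|S,Q)\le H(T|Q)$, that is, $\gamma\le I(U;T|Q)$. Hence $(R_1-\delta_n,R_2-\delta_n)$ satisfies (\ref{u1})--(\ref{u3}). The next subsection bounds the alphabets and shows that the set of such pairs is closed, which proves the theorem. \qed

\subsection{Cardinality bounds and closedness} \label{compact}

The Fenchel--Eggleston--Carath\'eodory theorem \cite[Appendix A]{EK} states that each point in the convex hull of a compact connected subset of $\mathbb R^d$ is a convex combination of at most $d$ points of that subset.

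Apply it to the image of the map that sends $\pi$ to $|\mathcal X_1|-1$ of its coordinates together with $H(Y_1)$ and $H(T)$. It follows that any auxiliary variable can be replaced by one with at most $|\mathcal X_1|+1$ values, keeping the distribution of $X_1$ and the conditional entropies of $Y_1$ and $T$. So (\ref{defg}) minimizes a jointly continuous function over a fixed compact set. The minimum is therefore attained, and $g$ is continuous.

In Theorem \ref{main}, the same replacement for each $q$ gives $|\mathcal U|\le|\mathcal X_1|+1$. A second application, to
\[
p(u,x_1)p(x_2)\ \longmapsto\ \big(I(X_1;Y_1|U),\ H(Y_2)-H(T|U),\ I(U;Y_1),\ I(U;T)\big),
\]
gives $|\mathcal Q|\le4$. The distribution and $\gamma$ then range over a compact set on which all terms are continuous, so (\ref{u1})--(\ref{u3}) define a closed subset of $\mathbb R^2$.

\subsection{The Gaussian channel} \label{gauss}

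In \cite{LG} the bound is also applied to $Y_1=X_1+Z_1$ and $Y_2=aX_1+X_2+Z_2$, with independent standard Gaussian noises and power limits $P_1$ and $P_2$. We check that (\ref{u1})--(\ref{u3}) hold there, with differential entropies, with $\E X_k^2\le P_k$, and without cardinality bounds. Nothing above depends on this subsection.

We skip the minimization, which is a return to the auxiliary variables of \cite{LG}. Put $T_i=aX_{1i}+\bar x_2+Z_{2i}$ and $T_i^n=(T_i,\dots,T_n)$, and in Section \ref{mainproof} take $W=T_{i+1}^n$ when $Q=i$. All entropies are finite. Identity (\ref{step}) for positions $i,\dots,n$, conditioned on $Y_1^{i-1}$, reads
\[
H(T_i^n|Y_1^{i-1})=H(T|U,Q=i)+I(W;Y_1|S,Q=i)+H(T_{i+1}^n|Y_1^i).
\]
Summing over $i$ gives $H(Y_2^n|X_2^n)=H(T_1^n)=n[H(T|U,Q)+\gamma]$, and this is at most $nH(T|Q)$ by subadditivity. As before, $(R_1-\delta_n,R_2-\delta_n)$ satisfies (\ref{u1})--(\ref{u3}).

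It remains to show that the region is closed. Let $C(s)=\frac12\log_2(1+s)$, $A=I(X_1;Y_1|U,Q)$ and $B=I(X_1;T|U,Q)$. The right side of (\ref{u1}) is $A+\gamma\le I(X_1;Y_1|Q)$, so it equals $C(s)$ for some $s\in[0,P_1]$. The right side of (\ref{u2}) is at most $C(a^2P_1+P_2)-(B+\gamma)$, with equality for constant $Q$ and centered Gaussian inputs of full power.
\begin{itemize}
\item If $|a|\ge1$, data processing gives $B\ge A$, so $B+\gamma\ge C(s)$. These Gaussian inputs attain equality with $U=X_1$ and $\gamma=C(s)$.
\item If $|a|<1$, then given $X_1$, the output $T$ is distributed as $aY_1+\bar x_2$ plus independent Gaussian noise of variance $1-a^2$. The conditional entropy power inequality \cite[Chapter 2]{EK} gives $2^{2B}\ge a^22^{2A}+1-a^2$. Multiplying by $2^{2\gamma}\ge1$ yields $B+\gamma\ge C(a^2s)$. The Gaussian inputs attain equality with $\gamma=0$ and a jointly Gaussian $U$ such that $\operatorname{Var}(X_1|U)=s$.
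\end{itemize}
In either case the region consists of the pairs dominated by a point of a continuous curve indexed by $s\in[0,P_1]$, and so it is closed.

\end{document}
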